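Claude

*Autonomous unpublished manuscript*

Research Article

# Minimax Estimation of the AUC in Gaussian ROC Regression with Shared Effects

In induced *receiver operating characteristic* (ROC) regression, a covariate with the same coefficient in the diseased and nondiseased groups cancels from the area under the curve (AUC), but it cannot be dropped from the model. We ask how many subjects the covariate-specific AUC needs when such covariates are numerous. We assume normal errors with two unknown variances, independent standard normal covariates, and groups of comparable sizes $n_D$ and $n_{\bar D}$ with sum $n$. Among $d$ covariates, $p\in[n/2,n)$ have arbitrary shared effects and the others have no effect, apart from at most $s$ unknown exceptions. Put $m=n-p$, $\kappa=s\log(ed/s)$, and $\delta=|n_D-n_{\bar D}|/n$. We prove that the minimax integrated squared error has order $\min(1,\kappa/m)+\delta^2\min(1,n/m^2)$. Conditionally on a typical realization of the covariates, and for $2\le s\le d^\nu$ with $\nu<1/2$, the term $n/m^2$ becomes $n/m^2+n\kappa^3/m^4$. Given $s$, one two-stage estimator attains both rates. Thus unequal allocation can destroy uniform consistency, and so can conditioning on the covariates.

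## 1. Introduction

The ability of a continuous biomarker to separate diseased from nondiseased subjects is commonly summarized by the AUC, the probability that a diseased subject has the larger response [1]. This probability often varies with the characteristics of the subject. The induced methodology describes the variation by fitting one regression in each group [2, 3]. With normal errors, the AUC is then determined by the difference of the two regression functions and the sum of the two error variances.

Wang [4] studied variable selection for this model. He joined the two regressions by a group SCAD penalty, took the AUC as the focus of selection, and estimated the variances from the full model. His discussion points out that some coefficients may be equal in the two groups, that fitting them twice wastes degrees of freedom, and that a fused penalty might be added. This suggests a more basic question. If most effects are shared, and they are so numerous that neither group can be fitted alone, how many subjects does the AUC need?

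The closest work concerns the difference of the coefficients. Zhu and Bradic [5] and Gao and Wang [6] tested the equality of two dense regressions. The latter removed the shared part by a projection, called complementary sketching, which we also use. Their theory assumes a common error variance that is known or independently estimated, and residual degrees of freedom $m$ proportional to $n$. Minimax rates for coefficients in multitask models with few exceptions are given in [7, 8].

Estimating unequal variances from residuals is a classical problem [9, 10]. Dobriban and Su [11] showed that the Hadamard estimator of $n$ unrestricted variances exists for generic designs exactly when $m(m+1)/2\ge n$; see also [12]. That threshold comes from counting unknowns. Here there are only two variances, and the obstacle is a lack of information. To our knowledge, the rate for the AUC has not been determined in this setting.

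We find that the variances can be harder to estimate than the coefficients. Under the Gaussian model of Section 2, equal groups need only $m\gg\kappa$, the usual cost of variable selection. Any other fixed allocation ratio also needs $m\gg\sqrt n$. If accuracy is required for the covariates actually observed, and $2\le s\le d^\nu$ with $\nu<1/2$, such a ratio further needs $m\gg n^{1/4}\kappa^{3/4}$. These conditions are necessary and sufficient for uniform consistency.

Conflicts between conditional and unconditional inference are known for admissibility in linear regression [13] and for consistency in semiparametric models [14]. Here the conflict concerns the rate in a normal linear model, and we determine its exact order.

Section 2 introduces the model and removes the shared effects. Section 3 gives the estimator and the main theorems. Examples and a discussion follow in Sections 4 and 5. The proofs are in the Supplement at the end of the paper.

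## 2. ROC Regression with Shared Effects

As in [4], let $z=(x^T,u^T)^T$, where $x$ contains $p$ variables that are always included and $u$ contains $q\ge0$ optional variables. Put $d=p+q$. The responses follow

$$
y_D=x^T\beta_D+u^T\gamma_D+\sigma_D\varepsilon_D,\qquad
y_{\bar D}=x^T\beta_{\bar D}+u^T\gamma_{\bar D}+\sigma_{\bar D}\varepsilon_{\bar D}. \tag{1}
$$

Subjects are independent, $z\sim\mathcal N(0,I_d)$ in both groups, and the errors are standard normal and independent of $z$. Intercepts are treated in Remark 5. The covariate-specific AUC is

$$
\mathrm{AUC}_z=\Phi\!\left(\frac{z^T\Delta}{\sqrt\omega}\right),\qquad
\Delta=\begin{pmatrix}\beta_D-\beta_{\bar D}\\ \gamma_D-\gamma_{\bar D}\end{pmatrix},\qquad
\omega=\sigma_D^2+\sigma_{\bar D}^2. \tag{2}
$$

Let $\Theta_s$ consist of the parameters with

$$
\#\{j:\beta_{Dj}\ne\beta_{\bar Dj}\}+\#\{l:(\gamma_{Dl},\gamma_{\bar Dl})\ne(0,0)\}\le s.
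$$

This combines fused structure in $x$ with grouped sparsity in $u$. The sizes of the coefficients and the two positive variances are unrestricted.

Write $n=n_D+n_{\bar D}\ge4$ and

$$
\alpha=n_D/n,\qquad \delta=|1-2\alpha|,\qquad m=n-p,\qquad \kappa=s\log(ed/s).
$$

For a fixed $\alpha_0>0$, we assume throughout that

$$
\alpha_0\le\alpha\le1-\alpha_0,\qquad n/2\le p<n,\qquad 1\le s\le d. \tag{3}
$$

There is no upper limit on $q$.

The loss of an estimator $\widehat A$ with values in $[0,1]$ is its mean squared error over new subjects:

$$
L(\widehat A)=\int\{\widehat A(z)-\mathrm{AUC}_z\}^2\,\mathcal N(0,I_d)(dz).
$$

Let $Z=(X,U)$ be the $n\times d$ design. The unconditional and conditional minimax risks are

$$
R=\inf_{\widehat A}\sup_{\Theta_s}E\,L(\widehat A),\qquad
R(Z)=\inf_{\widehat A}\sup_{\Theta_s}E\{L(\widehat A)\mid Z\}.
$$

To remove the shared effects, let $Y$ be the vector of responses and $P$ the diagonal projection onto the diseased subjects. Choose an $n\times m$ orthonormal basis $N$ of $\mathrm{col}(X)^\perp$, depending only on $\mathrm{col}(X)$, such that

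$$
N^TPN=B=\mathrm{diag}(b_1,\dots,b_m),\qquad b_1\le\dots\le b_m.
$$

Then

$$
r=N^TY=W\eta+\xi,\qquad W=N^T\big(PX,\;PU,\;(I-P)U\big). \tag{4}
$$

The vector $\eta$ has blocks $\eta_0=\beta_D-\beta_{\bar D}$, $\eta_1=\gamma_D$, and $\eta_2=\gamma_{\bar D}$. It is $2s$-sparse, meaning that it has at most $2s$ nonzero entries. Given $Z$, the $\xi_i$ are independent centered normal variables with variances

$$
v_i=\sigma_{\bar D}^2+\tau b_i,\qquad \tau=\sigma_D^2-\sigma_{\bar D}^2. \tag{5}
$$

The variances therefore lie on a line, and $\omega$ is twice its height at $b=1/2$. However, the $b_i$ lie within order $\sqrt{m/n}$ of $\alpha$. With unequal groups and $m\ll n$, estimating the AUC requires extrapolating this line.

## 3. A Two-Stage Estimator and Its Minimax Rates

Let $c_1>0$ be a small constant depending on $\alpha_0$, fixed in the Supplement. If $m>c_1n$, we first retain only $p+\lfloor c_1p\rfloor$ subjects, keeping the diseased fraction as close to $\alpha$ as possible. This costs a constant factor and shortens the proof.

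Split the rows of (4) into the odd indices $\mathcal I$ and the even indices $\mathcal J$. Separating selection from variance estimation is an idea used in [15].

### 3.1. Stage 1: Selection of Variables

Let $\widehat\eta$ minimize $\|r_{\mathcal I}-W_{\mathcal I}\eta\|$ over $2s$-sparse vectors, with ties broken using only these rows. Let $\widehat\Delta$ have blocks $\widehat\eta_0$ and $\widehat\eta_1-\widehat\eta_2$.

### 3.2. Stage 2: Extrapolation of the Variance

Let $\bar b$ be the mean of the $b_i$ over $\mathcal J$, and put

$$
S_{\mathcal J}=\sum_{i\in\mathcal J}(b_i-\bar b)^2,\qquad a_i=\frac{b_i-\bar b}{S_{\mathcal J}}\quad(i\in\mathcal J).
$$

Regressing the squared residuals on $b_i$ gives the level and slope

$$
\widehat\ell=\frac1{|\mathcal J|}\sum_{i\in\mathcal J}(r-W\widehat\eta)_i^2,\qquad
\widehat\tau=\sum_{i\in\mathcal J}a_i(r-W\widehat\eta)_i^2.
$$

Let $\widetilde\tau$ be the point of $[-\widehat\ell/(1-\bar b),\,\widehat\ell/\bar b]$ nearest to $\widehat\tau$, so that both fitted group variances are nonnegative. The estimator is

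$$
\widehat\omega=2\widehat\ell+(1-2\bar b)\widetilde\tau,\qquad
\widehat A_s(z)=\Phi\big(z^T\widehat\Delta/\sqrt{\widehat\omega}\big). \tag{6}
$$

If any expression is undefined, set $\widehat A_s=1/2$.

### 3.3. Minimax Rates

Define

$$
\begin{aligned}
\psi&=\min\Big(1,\frac\kappa m\Big)+\delta^2\min\Big(1,\frac n{m^2}\Big),\\
\psi^*&=\min\Big(1,\frac\kappa m\Big)+\delta^2\min\Big(1,\frac n{m^2}+\frac{n\kappa^3}{m^4}\Big).
\end{aligned}
$$

**Theorem 1.** *Under the model of Section 2 and (3), there are $c,C>0$, depending only on $\alpha_0$, such that*

$$
c\psi\le R\le\sup_{\Theta_s}E\,L(\widehat A_s)\le C\psi.
$$

**Theorem 2.** *Under the same assumptions, fix $0<\epsilon<1$ and $0<\nu<1/2$. There are $c,C>0$, depending only on $(\alpha_0,\epsilon,\nu)$, and a set of designs of probability at least $1-\epsilon$ on which*

$$
c\psi\le R(Z)\le\sup_{\Theta_s}E\{L(\widehat A_s)\mid Z\}\le C\psi^*.
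$$

*If $2\le s\le d^\nu$, then also $R(Z)\ge c\psi^*$ on this set.*

The required numbers of subjects follow directly. We write $a\gg b$ for $a/b\to\infty$.

**Corollary 3.** *Consider a sequence of these models satisfying (3) and $2\le s\le d^\nu$, with $\nu<1/2$ fixed.*

*(i) If $\delta\to0$, then $R\to0$ if and only if $m\gg\kappa$. The same condition characterizes $R(Z)\to0$ in probability.*

*(ii) If $\liminf\delta>0$, then $R\to0$ if and only if $m\gg\kappa+\sqrt n$. In contrast, $R(Z)\to0$ in probability if and only if $m\gg\kappa+\sqrt n+n^{1/4}\kappa^{3/4}$.*

*Remark 4.* The cubic term has the following interpretation. A sparse effect too weak to be selected can add variance of order $\kappa/m$ to the residuals. Among the exponentially many such effects, some favor the residuals with large $b_i$ by a relative amount $\sqrt{\kappa/m}$. These imitate a difference between $\sigma_D^2$ and $\sigma_{\bar D}^2$. Extrapolation multiplies the resulting error $(\kappa/m)^{3/2}$ by $\delta\sqrt{n/m}$. A typical design has such effects, but a fixed effect behaves in this way for very few designs.

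*Remark 5.* Three extensions are proved in Section S.5.

(i) The bounds on $R$ and $R(Z)$ remain valid if each group has an unknown intercept.

(ii) The upper bounds hold for $z\sim\mathcal N(0,\Sigma_z)$ with any unknown nonsingular $\Sigma_z$ common to both groups, when the loss is integrated under this law.

(iii) On the part of $\Theta_s$ where $\|\eta\|/\sqrt\omega\le M_0$, the upper bounds hold with Stage 1 replaced by $O(\log(2+mM_0))$ steps of iterative hard thresholding [16].

## 4. Examples

Table 1 evaluates the theorems for $q=0$, comparing equal groups with two controls per case. The entries are exact orders, not simulation results. Conditional orders are understood as in Theorem 2.

**Table 1:** Minimax risk for the AUC.

| Setting | $s$ | $m$ | 1:1, both risks | 1:2, $R$ | 1:2, $R(Z)$ |
|---|---|---|---|---|---|
| 1 | $2$ | $n^{0.4}$ | $n^{-0.4}\log n$ | $1$ | $1$ |
| 2 | $2$ | $n^{0.7}$ | $n^{-0.7}\log n$ | $n^{-0.4}$ | $n^{-0.4}$ |
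| 3 | $n^{0.45}$ | $n^{0.55}$ | $n^{-0.1}\log n$ | $n^{-0.1}\log n$ | $1$ |
| 4 | $n^{0.45}$ | $n^{0.6}$ | $n^{-0.15}\log n$ | $n^{-0.15}\log n$ | $n^{-0.05}\log^3n$ |

With a fixed number of covariates, changing between these allocations affects only a constant. In Setting 1 it destroys uniform consistency, and in Setting 2 it changes the exponent. In Settings 3 and 4 it leaves the unconditional rate unchanged, while the conditional rate deteriorates.

## 5. Discussion

In the model studied here, shared effects cost one subject each, and the remaining $m$ subjects determine the accuracy of the AUC. Equal allocation is special because the pooled residual variance then estimates the combination of variances that the AUC requires. With unequal allocation and $m\ll n$, the variances cannot in general be treated as known. The lower bounds apply to all estimators, so no choice of fused or group penalty removes this cost.

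The results have several limits. The estimator uses $s$, and the covariates have the same Gaussian law in both groups. The matching conditional lower bound is proved only for $2\le s\le d^\nu$. The upper restriction is immaterial when $d\ge n^{1/\nu}$, since larger $s$ gives $\kappa>m$ and risk of constant order. For smaller $d$, we have not determined the conditional rate in general when $s$ is of order $\sqrt d$ or larger.

## Supplement: Proofs

Constants $c,C$ may change from line to line and have the dependence allowed by the theorem being proved. Matrix norms are operator norms unless marked $F$. We use three standard facts.

**(F1)** If $F$ is $l$-Lipschitz on $SO(n)$ in Frobenius norm, then under Haar measure $\Pr(|F-EF|>t)\le2e^{-cnt^2/l^2}$ [17, Chapter 5].

**(F2)** For $k\ge m$, the singular values of a standard Gaussian $k\times m$ matrix lie within $2\sqrt m$ of $\sqrt k$ with probability at least $1-2e^{-cm}$ [17, Chapter 7].

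**(F3)** For independent uniform $k$-subsets $S,S'$ of a set of size $l$, and $t\ge1$, we have $Et^{|S\cap S'|}\le\{1+k(t-1)/l\}^k$ [18, Theorem 4].

### S.1. The Reduced Design

**Lemma 6.** *If $m\le\min(n_D,n_{\bar D})$, then*

$$
W=\big((B-B^2)^{1/2}G_0,\;B^{1/2}G_1,\;(I-B)^{1/2}G_2\big),\qquad G_0=T^{1/2}H,
$$

*where $B,T,H,G_1,G_2$ are independent. Here $G_1,G_2$ are standard Gaussian $m\times q$ matrices, $T\sim\mathrm{Wishart}_m(n,I)$, and $H$ is uniform among $m\times p$ matrices with orthonormal rows.*

*Proof.* The uniform random subspace $\mathrm{col}(X)^\perp$ almost surely meets the ranges of $P$ and $I-P$ only at zero. Thus $0<b_i<1$.

Let $Q$ be an orthonormal basis of $\mathrm{col}(X)$ depending only on that space. In the polar decomposition $X=Q_0(X^TX)^{1/2}$, the factor $Q_0$ is uniform and independent of $X^TX$. Hence $Q^TQ_0$ is Haar distributed and independent of $(\mathrm{col}(X),X^TX)$. It follows that $F=Q^TX$ is independent of $\mathrm{col}(X)$, is invariant under left and right orthogonal multiplication, and satisfies $FF^T\sim\mathrm{Wishart}_p(n,I)$.

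Since $N^TPQQ^TPN=B-B^2$, the matrix $(B-B^2)^{-1/2}N^TPQ$ has orthonormal rows. Given $\mathrm{col}(X)$, its product $G_0$ with $F$ has the law of the first $m$ rows of $F$. This law is right invariant and has Gram matrix $\mathrm{Wishart}_m(n,I)$, which gives the stated form.

Finally, the $2m$ rows of $B^{-1/2}N^TP$ and $(I-B)^{-1/2}N^T(I-P)$ are orthonormal. Multiplying them by $U$, which is independent of $X$, gives $G_1$ and $G_2$. ∎

**Lemma 7.** *We have $E\|B-\alpha I\|_F^2\le m^2/n$. For $m\ge2$, with probability at least $1-Ce^{-cm}$,*

$$
\|B-\alpha I\|\le C\sqrt{m/n},\qquad S_{\mathcal J}\ge cm^2/n. \tag{7}
$$

*Proof.* The spectrum of $B$ has the law of that of $\widetilde B=\widetilde N^TP\widetilde N$, where $\widetilde N$ consists of $m$ columns of a Haar matrix. Each diagonal entry is $\mathrm{Beta}(n_D/2,n_{\bar D}/2)$, with mean $\alpha$ and variance $2\alpha(1-\alpha)/(n+2)$. Conditioning on one column gives

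$$
E\widetilde B_{12}^2=\frac{E\{\widetilde B_{11}(1-\widetilde B_{11})\}}{n-1}=\frac{\alpha(1-\alpha)n}{(n+2)(n-1)}.
$$

Summing proves the first claim.

For the second claim we may assume that $m$ is large. For a unit vector $v$, the function $v^T\widetilde Bv$ is 2-Lipschitz with mean $\alpha$. Fact (F1) and a $1/4$-net of size $9^m$ give the first inequality in (7).

Let $F$ be the Frobenius norm of the off-diagonal part of $\widetilde B$. It is 2-Lipschitz, so $\mathrm{Var}(F)\le C/n$, while $EF^2\ge cm^2/n$. By (F1), $F^2\ge cm^2/n$ with probability at least $1-2e^{-cm^2}$. Compare each odd index $i$ with $i+1$, or with $i-1$ if $i=m$. This gives

$$
F^2\le\sum_{i=1}^m(b_i-\bar b)^2\le5S_{\mathcal J}+2(b_m-b_1)^2.
$$

The last term is at most $Cm/n$, and the result follows. ∎

Put $a_i=0$ on $\mathcal I$ and $\mathcal Q(f)=\sum_i a_if_i^2$. Then $\sum_i a_i=0$, and (7) implies

$$
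\|a\|^2\le Cn/m^2,\qquad \|a\|_\infty^2\le Cn/m^3. \tag{8}
$$

Let $G=(G_0,G_1,G_2)$. Let $\Lambda$ be diagonal, with entries $\sqrt{\alpha(1-\alpha)}$, $\sqrt\alpha$, and $\sqrt{1-\alpha}$ on the three blocks.

**Lemma 8.** *For sufficiently small $c_1$, suppose that $m\le c_1n$ and $\kappa\le c_1m$. There is a set $\mathcal E$ of designs, of probability at least $1-Ce^{-cm}$, on which (7) holds and every $6s$-sparse $h$ satisfies*

$$
\tfrac34\|\Lambda h\|^2\le\frac{\|W_{\mathcal I}h\|^2}{|\mathcal I|}\le\tfrac54\|\Lambda h\|^2,\qquad
\|Wh\|+\|G\Lambda h\|\le C\sqrt m\,\|h\|, \tag{9}
$$

$$
|\mathcal Q(Wh)-\mathcal Q(G\Lambda h)|\le C\|h\|^2. \tag{10}
$$

*With probability at least $1-\epsilon/8-Ce^{-cm}$, all such $h$ also satisfy*

$$
|\mathcal Q(Wh)|\le C_\epsilon\big(1+\sqrt{n\kappa}/m\big)\|h\|^2. \tag{11}
$$

*Proof.* Take an independent $T'\sim\mathrm{Wishart}_m(p,I)$. Then $\Gamma=(T'^{1/2}H,G_1,G_2)$ is standard Gaussian and independent of $B$.

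There are at most $e^{C\kappa}$ supports of size at most $6s$, and the unit sphere on each has a $1/4$-net of size $9^{6s}$. Fix $w\in\mathbb R^m$. Bernstein's inequality and a union bound show that, with probability at least $1-2e^{-t}$, all $6s$-sparse $h$ satisfy

$$
\Big|\sum_iw_i\{(\Gamma h)_i^2-\|h\|^2\}\Big|
\le C\{\|w\|\sqrt{\kappa+t}+\|w\|_\infty(\kappa+t)\}\|h\|^2. \tag{12}
$$

Apply this to the indicators of $\mathcal I$ and $\mathcal J$, with $t=c_1m$. On each set of rows, the mean of $(\Gamma h)_i^2$ is then within $C\sqrt{c_1}\|h\|^2$ of $\|h\|^2$.

By (F2), $\|T^{1/2}T'^{-1/2}-I\|\le C\sqrt{m/n}$ with probability at least $1-Ce^{-cm}$. Together with (7), this shows that each block of $W$, and each block of $G\Lambda$, is the corresponding block of $\Gamma\Lambda$ multiplied on the left by a matrix within $C\sqrt{m/n}$ of $I$. Applying the preceding bound to each block of $h$ gives

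$$
\|Wh-\Gamma\Lambda h\|+\|G\Lambda h-\Gamma\Lambda h\|\le Cmn^{-1/2}\|h\|.
$$

This proves (9) for small $c_1$.

If $f,f'$ are any two of $Wh$, $G\Lambda h$, and $\Gamma\Lambda h$, then (8) gives

$$
|\mathcal Q(f)-\mathcal Q(f')|\le\|a\|_\infty\|f-f'\|\,\|f+f'\|\le C\|h\|^2.
$$

This includes (10). For (11), condition on $B$ and apply (12) with $w=a$ and $t=\log(16/\epsilon)$, using (8) and $\kappa\le m$. The conclusions involve only $Z$, so they define sets of designs. ∎

### S.2. Upper Bounds in Theorems 1 and 2

Choose $c_1$ for Lemma 8 with $\alpha_0/2$ in place of $\alpha_0$, and small enough that (7) keeps $\bar b$ away from 0 and 1.

If $m$ is bounded or $\kappa/m$ is bounded below, then $\psi\ge c$, and the bounds follow from $L\le1$. If $m>c_1n$ and $n$ is large, the retained sample satisfies (3) with $\alpha_0/2$. Its residual degrees of freedom are of order $n$, so its value of $\psi^*$ is at most $C\min(1,\kappa/m)$. We may therefore assume the hypotheses of Lemma 8, with $m$ large. By rescaling, take $\omega=1$, so that $v_i\le1$.

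*Stage 1.* Let $\Pi_S$ project onto the span of the columns of $W_{\mathcal I}$ indexed by $S$, and put

$$
\zeta=\max_{|S|\le6s}\|\Pi_S\xi_{\mathcal I}\|^2.
$$

Given $Z$, each term is stochastically dominated by $\chi^2_{6s}$. A union bound gives $E(\zeta^2\mid Z)\le C\kappa^2$ for every $Z$.

Let $h=\eta-\widehat\eta$ and $f=Wh$. The definition of $\widehat\eta$ implies $\|W_{\mathcal I}h\|^2\le2|\xi_{\mathcal I}^TW_{\mathcal I}h|$, and hence $\|W_{\mathcal I}h\|^2\le4\zeta$. On $\mathcal E$,

$$
\|h\|^2\le C\zeta/m,\qquad \|f\|^2+\|G\Lambda h\|^2\le C\zeta. \tag{13}
$$

*Stage 2.* Put $\ell=\sigma_{\bar D}^2+\tau\bar b$, so that $\omega=2\ell+(1-2\bar b)\tau$. We have

$$
\widehat\ell-\ell=\frac1{|\mathcal J|}\sum_{\mathcal J}(\xi_i^2-v_i+2\xi_if_i+f_i^2),
$$

$$
\widehat\tau-\tau=\sum_{\mathcal J}a_i(\xi_i^2-v_i+2\xi_if_i)+\mathcal Q(f).
$$

Given $Z$, the vector $\xi_{\mathcal J}$ is independent of $f$. Thus (8) and (13) give, on $\mathcal E$,

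$$
E\{(\widehat\ell-\ell)^2\mid Z\}\le C\kappa/m,\qquad
E\{(\widehat\tau-\tau)^2\mid Z\}\le Cn/m^2+2E\{\mathcal Q(f)^2\mid Z\}. \tag{14}
$$

The true slope belongs to $[-\ell/(1-\bar b),\ell/\bar b]$, an interval of bounded length. Its endpoints differ from the estimated endpoints by at most $C|\widehat\ell-\ell|$. Therefore

$$
|\widetilde\tau-\tau|\le C\min(1,|\widehat\tau-\tau|)+C|\widehat\ell-\ell|.
$$

Also, $|\Phi(t/\sqrt{\widehat\omega})-\Phi(t)|\le C|\widehat\omega-1|$ for every $t$. For $|\widehat\omega-1|\le1/2$ this follows from the boundedness of $t\Phi'(t)$, and otherwise it is trivial. Since $\Phi$ is Lipschitz, $\|\widehat\Delta-\Delta\|^2\le2\|h\|^2$, and $|1-2\bar b|\le\delta+C\sqrt{m/n}$, we obtain on $\mathcal E$

$$
L(\widehat A_s)\le C\Big[\|h\|^2+(\widehat\ell-\ell)^2+\Big(\delta^2+\frac mn\Big)\min\{1,(\widehat\tau-\tau)^2\}\Big]. \tag{15}
$$

*Conditional risk.* By (11) and (13),

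$$
E\{\mathcal Q(f)^2\mid Z\}\le C(\kappa^2/m^2+n\kappa^3/m^4).
$$

Insert this in (14) and (15), and use the concavity of $\min(1,\cdot)$. Since

$$
\frac mn\Big(\frac n{m^2}+\frac{n\kappa^3}{m^4}\Big)\le\frac{2\kappa}m,
$$

the conditional risk is at most $C\psi^*$. The exceptional set does not depend on the parameter and has probability at most $\epsilon/4$ for large $m$.

*Unconditional risk.* Fix the parameter. The quantities $a,h,\zeta$ are functions of $\mathcal F=(B,G_{\mathcal I},\xi_{\mathcal I})$. Given $B$, the noise is independent of $G$, and the law of $G$ is invariant under left orthogonal multiplication.

Consequently, given $\mathcal F$, the vector $(G\Lambda h)_{\mathcal J}$ is spherically symmetric. Let $o$ be its direction, chosen uniformly if the vector is zero. Since $\sum a_i=0$,

$$
E\Big\{\Big(\sum_{\mathcal J}a_io_i^2\Big)^2\,\Big|\,\mathcal F\Big\}=\frac{2\|a\|^2}{|\mathcal J|(|\mathcal J|+2)}.
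$$

On $\mathcal E$, (10) and (13) give $|\mathcal Q(f)|\le C\zeta(m^{-1}+|\sum a_io_i^2|)$. Bound the indicator of $\mathcal E$ by that of (8), which is $\mathcal F$-measurable. Then

$$
E\{\mathcal Q(f)^2\mathbf 1_{\mathcal E}\}\le C\frac{\kappa^2}{m^2}\Big(1+\frac n{m^2}\Big).
$$

Equations (14) and (15) now give $E\{L(\widehat A_s)\mathbf 1_{\mathcal E}\}\le C\psi$. Finally, $\Pr(\mathcal E^c)\le C/m\le C\psi$. ∎

### S.3. The Lower Bound $c\psi$

*Reduction to (4).* Take a finitely supported prior on admissible values of $(\eta,\sigma_D,\sigma_{\bar D})$. Independently let $\beta_{\bar D}\sim\mathcal N(0,\lambda^2I)$. Given $Z$, observing $Y$ is equivalent to observing $r$ and

$$
(X^TX)^{-1}X^TY=\beta_{\bar D}+w,
$$

where $(w,r,\eta,\sigma_D,\sigma_{\bar D})$ is independent of $\beta_{\bar D}$. Deleting $w$ changes the joint law of these observations and $(\eta,\sigma_D,\sigma_{\bar D})$ by at most $E\min(1,\|w\|/\lambda)$ in total variation. This tends to zero as $\lambda\to\infty$.

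The loss is bounded and does not involve $\beta_{\bar D}$. Hence the Bayes risk based on $r$ is a lower bound for $R(Z)$. If the prior does not depend on $Z$, the expectation of that Bayes risk is a lower bound for $R$.

*Separation.* The coordinates of $z$ are orthonormal in $L^2$, and $E\{z\Phi(z^Tt)\}=t/\sqrt{2\pi(1+\|t\|^2)}$. This map has a Lipschitz inverse on the image of any bounded set. Bessel's inequality gives

$$
\|\Phi(z^Tt)-\Phi(z^Tt')\|_{L^2}\ge c\|t-t'\|\qquad(\|t\|,\|t'\|\le2). \tag{16}
$$

*The first term.* There is a set $\mathcal P$ of at least four $s$-sparse unit vectors in $\mathbb R^d$, at mutual distance at least $1/2$, with $\log|\mathcal P|\ge c\kappa$. Indeed, take two independent uniform vectors with $s$ nonzero entries $\pm s^{-1/2}$. By (F3) and Chernoff's bound, their inner product exceeds $7/8$ with probability at most $(1+e/2)^se^{-7\kappa/8}\le e^{-c\kappa}$. Greedy selection gives $\mathcal P$. For bounded $\kappa$, use $\pm e_1,\pm e_2$.

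Set both variances to one and $\gamma_{\bar D}=0$. Let $\Delta$ be uniform on $\rho\mathcal P$, where $\rho^2=c'\min(1,\kappa/m)$. Given $Z$, the mutual information between $\Delta$ and $r$ is at most the prior mean of $\|W\eta\|^2/2$.

We have $E\|W\eta\|^2\le Cm\rho^2$. This follows from Lemma 6 if $m\le\alpha_0n$, and from $\|W\eta\|\le\|Z\Delta\|$ otherwise. For small $c'$, Markov's inequality bounds the information by $\frac14\log|\mathcal P|$ with probability at least $1-\epsilon/4$. Fano's inequality and (16) then give Bayes risk at least $c\min(1,\kappa/m)$.

*The second term.* Set $\eta=e_1$ and compare

$$
\sigma_D^2=1\pm\tau_0(1-\alpha),\qquad \sigma_{\bar D}^2=1\mp\tau_0\alpha,\qquad \tau_0=c'\min(1,\sqrt n/m).
$$

The covariance matrices of $r$ are $I\pm\tau_0(B-\alpha I)$. The Kullback–Leibler divergence between the two laws is at most $C\tau_0^2\|B-\alpha I\|_F^2$. For small $c'$, Lemma 7 and the Markov and Pinsker inequalities bound their total variation distance by $1/2$ with probability at least $1-\epsilon/4$.

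The values of $\omega$ are $2\pm\tau_0(1-2\alpha)$. By (16), the AUC functions are at least $c\tau_0\delta$ apart. The two-point testing bound gives Bayes risk at least $c\tau_0^2\delta^2$.

Thus $R(Z)\ge c\psi$ with probability at least $1-\epsilon/2$. Neither prior depends on $Z$, so taking $\epsilon=1/2$ also gives $R\ge c\psi$. This completes the proof of Theorem 1. ∎

### S.4. The Cubic Term

We now let the prior depend on the design. The next lemma shows that reweighted sparse effects can imitate Gaussian noise with a prescribed anisotropy. It is related to Wyner's soft covering lemma [19], and its second-moment calculation follows the approach of [20, 21] for sparse detection. The comparison of Haar and Gaussian densities is classical [22].

**Lemma 9.** *Let $V$ be an $m\times d_0$ matrix that is either standard Gaussian or $\sqrt{d_0}$ times a uniform matrix with orthonormal rows. Let $M,\Sigma,A$ be fixed $m\times m$ matrices, with $\Sigma,A$ symmetric and*

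$$
\|M\|\le1,\qquad \Sigma\succeq I/2,\qquad \|A\|\le1,\qquad \operatorname{tr}A=0.
$$

*Let $0<\rho\le1/8$ and $1\le k<d_0$, and put*

$$
\Omega=I+\rho A,\qquad \chi=\frac{k^2}{d_0-1}\exp(36m\rho^2/k).
$$

*There is a prior $\mu_V$ on the vectors $w=k^{-1/2}\mathbf 1_S$, with $S\subseteq\{2,\dots,d_0\}$ and $|S|=k$, such that*

$$
E\Big\|\int\mathcal N(\rho MVw,\Sigma)\,\mu_V(dw)-\mathcal N(0,\Sigma+\rho^2M\Omega M^T)\Big\|_{TV}\le C\sqrt{m/d_0+\chi}. \tag{17}
$$

*The constant $C$ is absolute.*

*Proof.* We may assume that $m/d_0$ and $\chi$ are small. Write $\phi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. Put $\mathcal L=\phi_\Omega/\phi_I$ and

$$
f_V(r)=E_w\{\mathcal L(Vw)\phi_\Sigma(r-\rho MVw)\},\qquad f_0=\phi_{\Sigma+\rho^2M\Omega M^T},
$$

where $E_w$ is the uniform average. Take $\mu_V(w)$ proportional to $\mathcal L(Vw)$. The mixture in (17) has density $f_V/\int f_V$, and

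$$
\Big\|f_V\Big/\!\int f_V-f_0\Big\|_1\le2\|f_V-f_0\|_1\le2\Big\{\int\frac{(f_V-f_0)^2}{f_0}\Big\}^{1/2}.
$$

It therefore suffices to prove

$$
E\int f_V\ge1-Cm/d_0,\qquad E\int f_V^2/f_0\le(1+Cm/d_0)e^\chi. \tag{18}
$$

*Gaussian case.* The first expectation equals one. For the second, define

$$
F_r(g)=\mathcal L(g)\phi_\Sigma(r-\rho Mg)/f_0(r).
$$

Then $F_r\phi_I$ is the posterior density of $g$ in the model $g\sim\mathcal N(0,\Omega)$, $r\mid g\sim\mathcal N(\rho Mg,\Sigma)$. This posterior is $\mathcal N(\mu_r,\Omega-\Xi)$, where

$$
\Xi=\rho^2\Omega M^T(\Sigma+\rho^2M\Omega M^T)^{-1}M\Omega,\qquad \|\Xi\|\le8\rho^2.
$$

Under $f_0$ we have $\mu_r\sim\mathcal N(0,\Xi)$. Put $\Upsilon=\Omega-\Xi-I$, so that $\|\Upsilon\|\le2\rho\le1/4$.

For two vectors $w,w'$, let $t=w^Tw'=|S\cap S'|/k$. The pair $(g,g')=(Vw,Vw')$ can be represented as

$$
g=\sqrt t\,g_0+\sqrt{1-t}\,g_1,\qquad g'=\sqrt t\,g_0+\sqrt{1-t}\,g_2,
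$$

with independent standard normal vectors $g_0,g_1,g_2$. The function $E\{F_r(g)\mid g_0\}$ is the density of $\mathcal N(\sqrt t\,\mu_r,I+t\Upsilon)$ relative to $\mathcal N(0,I)$. Integrating its square gives

$$
\begin{aligned}
E\{F_r(g)F_r(g')\}&=\det(I-t^2\Upsilon^2)^{-1/2}\exp\{t\mu_r^T(I-t\Upsilon)^{-1}\mu_r\}\\
&\le\exp(4tm\rho^2+2t\|\mu_r\|^2).
\end{aligned}
$$

Here we used $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$. The same inequality gives

$$
\int e^{2t\|\mu_r\|^2}f_0(r)\,dr\le(1-32t\rho^2)^{-m/2}\le e^{32tm\rho^2}.
$$

By (F3),

$$
E\int f_V^2/f_0\le E_{S,S'}\exp(36m\rho^2|S\cap S'|/k)\le e^\chi.
$$

*Haar case.* Apply $V$ to $j\in\{1,2\}$ fixed orthonormal vectors, and put $t_0=m+j+1$. The resulting $m\times j$ matrix $g$ has density proportional to $\det(I_j-g^Tg/d_0)^{(d_0-t_0)/2}$ on $\|g\|^2<d_0$ [23, Chapter 7]. Its ratio to the standard Gaussian density is therefore

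$$
J_j(g)=J_j^*\prod_{i=1}^je^{\lambda(t_i)-\lambda(t_0)},\qquad
\lambda(t)=\frac t2+\frac{d_0-t_0}2\log\Big(1-\frac t{d_0}\Big).
$$

Here the $t_i$ are the eigenvalues of $g^Tg$, $J_j^*$ is a constant, and $\lambda(t)=-\infty$ for $t\ge d_0$.

The function $\lambda$ is maximal at $t_0$, and $\lambda''\ge-2/d_0$ on $[0,d_0/2]$. For $t>d_0/2$ we have $(t-t_0)^2\ge d_0$, because $m/d_0$ is small. Hence

$$
J_j^*\Big(1-\frac{\|g^Tg-t_0I_j\|_F^2}{d_0}\Big)_+\le J_j(g)\le J_j^*.
$$

Integration under the standard Gaussian law gives $1\le J_j^*\le1+Cm/d_0$.

The pair $(Vw,Vw')$ is determined by the action of $V$ on two orthonormal vectors. The expectation of any nonnegative function of this pair is thus at most $J_2^*$ times its Gaussian value. This proves the second part of (18).

For the first part, let $g\sim\mathcal N(0,\Omega)$. Since $\operatorname{tr}\Omega=m$,

$$
E\int f_V=EJ_1(g)\ge1-\frac{E(\|g\|^2-m-2)^2}{d_0}=1-\frac{2\operatorname{tr}\Omega^2+4}{d_0}\ge1-\frac{Cm}{d_0}.\qquad∎
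$$

*Completion of the proof of Theorem 2.* Assume $2\le s\le d^\nu$. It remains to prove

$$
R(Z)\ge c\delta^2\min(1,n\kappa^3/m^4) \tag{19}
$$

outside an additional set of probability $\epsilon/4$.

Let $K$ be a large constant depending on $(\alpha_0,\epsilon,\nu)$. If $\delta^2\min(1,n\kappa^3/m^4)\le K\psi$, then Section S.3 already gives (19). Otherwise, comparison with the first term of $\psi$ yields

$$
\kappa/m<1/K,\qquad m/n<\delta^2/K^3. \tag{20}
$$

In particular, $m>K$, $d>K^3/2$, and Lemma 6 applies.

Put $d_0=\max(p,q)$. If $q\ge p$, use the block $\eta_1$, with $M=B^{1/2}$ and $V=G_1$. If $q<p$, use the block $\eta_0$, with

$$
M=(B-B^2)^{1/2}(T/p)^{1/2},\qquad V=\sqrt p\,H.
$$

In either case the corresponding block of $W$ is $MV$, and $V$ is independent of $(B,M)$. By Lemma 7 and (F2), with probability at least $1-\epsilon/8$, (7) holds and the singular values of $M$ lie in $[c,1]$. Fix such a pair $(B,M)$.

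Set

$$
k=s-1,\qquad \rho^2=\frac{1-2\nu}{72}\,\frac{k\log d}m.
$$

Since $2\le s\le d^\nu$, the quantity $\rho^2$ is of order $\kappa/m$, and $\chi\le4d^{\nu-1/2}$. By (20), taking $K$ large ensures that $\rho\le1/8$ and that the right side of (17) is at most $\epsilon/32$.

Define

$$
b_*=\frac{\operatorname{tr}(M^{-1}BM^{-T})}{\operatorname{tr}(M^{-1}M^{-T})},\qquad
\tau_0=\min\Big(\frac12,\;c_2\rho^3\sqrt{\frac nm}\Big),
$$

$$
A=\tau_0\rho^{-3}M^{-1}(B-b_*I)M^{-T}.
$$

Then $\operatorname{tr}A=0$. The number $b_*$ is a weighted mean of the $b_i$, so (7) gives $\|A\|\le1$ for a small constant $c_2$.

Consider two hypotheses with variances

$$
\sigma_D^2=1\pm\tau_0(1-b_*),\qquad \sigma_{\bar D}^2=1\mp\tau_0b_*.
$$

Their noise covariances are $\Sigma^\pm=I\pm\tau_0(B-b_*I)\succeq I/2$. Under each hypothesis, let $\eta=e_1+\rho w$, with $w$ placed in the chosen block. Draw $w$ from the prior of Lemma 9 for $(\Sigma^\pm,\mp A)$. All these parameters belong to $\Theta_s$ and have $\Delta_1=1$.

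Given $Z$, the vector $We_1$ is known, and $r-We_1=\rho MVw+\xi$. The two Gaussian approximations in (17) coincide, because

$$
\Sigma^\pm+\rho^2M(I\mp\rho A)M^T=I+\rho^2MM^T.
$$

By the triangle and Markov inequalities, the two mixture laws of $r$ are within total variation distance $1/2$, except for a set of $V$ of probability at most $\epsilon/8$.

The values of $\omega$ are $2\pm\tau_0(1-2b_*)$. By (7) and (20),

$$
|1-2b_*|\ge\delta-C\sqrt{m/n}\ge\delta/2.
$$

Thus the first coordinate of $\Delta/\sqrt\omega$ differs by at least $c\tau_0\delta$ between the hypotheses, whichever $w$ is drawn. By (16), the two sets of AUC functions are at least $c\tau_0\delta$ apart. The testing bound for two mixtures gives $R(Z)\ge c\tau_0^2\delta^2$, which is (19). ∎

### S.5. Proof of Remark 5

(i) The lower bounds follow by setting the intercepts to zero. For the upper bounds, draw an independent $u_0\sim\mathcal N(0,I_n)$. Within each group, apply an orthogonal map, depending only on $u_0$, that sends the constant vector to a positive multiple of that group's part of $u_0$. The transformed data follow (1) with $q+1$ optional variables and sparsity $s+1$.

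Each intercept is its new coefficient times a known factor, which is at most 2 outside an event of probability $Ce^{-cn}$. The new coefficients depend on the design only through the two group norms of $u_0$. Conditioning on these norms preserves the left orthogonal invariance of $G$, so they may be added to $\mathcal F$, and Section S.2 applies. For $R$, average the estimator over $u_0$, which cannot increase the convex loss. For $R(Z)$, Fubini's theorem provides a suitable $u_0$ for all $Z$ outside a set of probability $\epsilon$.

(ii) Whiten $z$ by a block lower triangular matrix. This preserves $\mathrm{col}(X)$ and transforms $\eta$ by a fixed linear map, because $N^T(I-P)X=-N^TPX$. Sections S.1 and S.2 use sparsity only to place $h$ and its three blocks in a union of $e^{C\kappa}$ fixed subspaces of dimension at most $6s$. This remains true after the transformation.

(iii) Take $\omega=1$ and put $\widetilde W=W_{\mathcal I}\Lambda^{-1}/\sqrt{|\mathcal I|}$. Starting from $\vartheta_0=0$, obtain $\vartheta_{j+1}$ by keeping the $2s$ entries of largest magnitude in

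$$
g_j=\vartheta_j+\widetilde W^T\big(r_{\mathcal I}/\sqrt{|\mathcal I|}-\widetilde W\vartheta_j\big).
$$

Let $S$ be the union of the supports of $\eta$, $\vartheta_j$, and $\vartheta_{j+1}$. By (9), on $\mathcal E$,

$$
\|\vartheta_{j+1}-\Lambda\eta\|\le2\|(g_j-\Lambda\eta)_S\|\le\tfrac12\|\vartheta_j-\Lambda\eta\|+C\sqrt{\zeta/m}.
$$

After $j=\lceil\log_2(2+mM_0)\rceil$ steps, $\widehat\eta=\Lambda^{-1}\vartheta_j$ satisfies (13) with $\zeta+1$ in place of $\zeta$. It is $2s$-sparse and depends only on the rows in $\mathcal I$, so the rest of Section S.2 is unchanged. ∎
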